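# How Wide Is a Deep Stacked Graph Neural Network? Greedy Modules Stop at the Most Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stacked graph neural network (SGNN) replaces a deep GNN by simple modules, each trained on its own loss. We ask how many embedding dimensions survive in such a stack, and answer the question for linear modules trained to reconstruct the propagation matrix. Let $-b$ be the most negative eigenvalue of that matrix. Under a mild spectral condition and for almost every input, the rank falls at finite depth to at most the number of eigenvalues above $b$, however wide the modules are. For well-trained inputs we determine the final rank exactly. If the input is a generic $\epsilon$-perturbation of the optimal embedding, the dimension with eigenvalue $\lambda<b$ disappears at depth $\log(1/\epsilon)/\log(b/\lambda)+O(1)$. The collapse also appears under finite-time gradient flow. Exactly solved backward training cannot prevent it, because it never changes the column space of any module. On explicit connected graphs, the squared error of the stack grows linearly with depth while the end-to-end optimum stays at most 2.

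## 1 Introduction

Graph convolution networks [2] and graph auto-encoders [3] are costly to train at depth, since each layer enlarges the neighborhood on which a node depends. Zhang, Zhu and Li [1] avoid this cost with SGNN. In *forward training* (FT), each module minimizes a local loss and hands its output to the next. In *backward training* (BT), each module is also pulled toward the features that its successor expects. For linear modules, they prove that a sufficiently accurate input can pass through one module without any increase of the reconstruction error.

That analysis concerns one step and treats the embedding dimension as given. However, an optimally trained module may leave some of its dimensions unused, and no later linear module can restore them. The effective width is therefore an outcome of training, and it is natural to ask which width the stack selects.

A Gram matrix cannot represent a negative eigenvalue, so a module discards any direction on which the propagation matrix is negative. The retained directions still carry a trace of the negative eigenvector. Later modules amplify this trace until another direction is discarded. In this way, *one negative eigenvalue erases every weaker positive eigenvalue in turn*.

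The contributions are as follows. **(1)** We determine the deep limit of a linear SGNN and, near the optimal embedding, the depth at which each dimension vanishes. **(2)** We prove that exact BT leaves all column spaces unchanged, and that finite-time gradient flow follows the same trajectory up to an exponentially small error. **(3)** We construct graphs on which the error accumulates linearly in the depth, although the end-to-end optimum is bounded.

## 2 Background

**Layer-wise Training:** Greedy training goes back to stacked auto-encoders [4]. For ordinary linear auto-encoders, stacking reproduces the principal component solution [5]. L²-GCN [6] gives conditions under which layer-wise training retains the power to distinguish graphs. In self-supervised vision, extra width has been observed to narrow the gap to end-to-end training [7]. In the setting studied here, width beyond a spectral threshold is eventually unused.

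**Over-smoothing:** Deep GNN features often approach the dominant eigenspace [8], a phenomenon also studied as asymptotic collapse to rank one [9]. Scholkemper et al. [10] show that batch normalization instead leads to a top-$k$ eigenspace, ordered by modulus. Those results concern norm-bounded, random or arbitrary weights. Here the weights minimize a loss, the rank drops exactly, and the signs of the eigenvalues decide where it stops.

**Connections to Existing Results:** The closest work is the one-step theorem of [1], which is compared with ours in Section 4. FT is a form of subspace iteration with Rayleigh–Ritz extraction [11], whose asymptotics at fixed dimension are well understood [11], [12]. Eigensolvers that select positive Ritz pairs or vary the block size appear in [13], [14], but they can enlarge the block again. We know of no analysis of repeated, irreversible deletion. Our threshold resembles Sibson's rule of thumb in multidimensional scaling, which distrusts positive eigenvalues that do not clearly exceed the modulus of the most negative one [15].

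## 3 Problem Formulation

We address two questions:

- **Q1:** *Which embedding dimensions survive in a deep SGNN, and how long do the others last?*
- **Q2:** *Can backward training, or stopping the optimizer at a finite time, recover the lost dimensions?*

### 3.1 Preliminary

Let $P\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. The main example is $P_{\rm GCN}=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$. We assume $\lambda_n<0$ and put
$$b=-\lambda_n,\qquad p=\#\{i:\lambda_i>b\}.$$
We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\Pi_Y$ for the orthogonal projector onto a subspace $Y$, and $\Pi_-$ for the projector onto the eigenspace of $-b$.

The *Ritz values* $\theta_1(Y)\ge\theta_2(Y)\ge\cdots$ and *Ritz vectors* of $Y$ are the eigenpairs of the compression $P_Y=\Pi_YP|_Y$. We call $Y$ *positive* if all its Ritz values are positive. The number of Ritz values above $b$ is denoted by $\nu(Y)$.

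### 3.2 Forward Training (FT)

Let $H_0=X\in\mathbb R^{n\times d}$. As in the theory of [1], module $\mathcal M_t$ has width $k_t\geq1$ and outputs $H_t=PH_{t-1}W_t$, where $W_t$ minimizes
$$\ell(H_t)=\|P-H_tH_t^\top\|^2 .$$

**Definition 3.1.** *Let $\Gamma_k(Y)$ be the span of the Ritz vectors of the positive values among the $k$ largest Ritz values of $Y$. It is well defined unless $\theta_k(Y)=\theta_{k+1}(Y)>0$, which we call a tie.*

By Lemma 7.1, in the absence of ties the column spaces $S_t=\operatorname{col}H_t$ satisfy
$$S_t=\Gamma_{k_t}(PS_{t-1}),\qquad H_tH_t^\top=\Pi_{S_t}P\,\Pi_{S_t}\qquad(t\ge1).\tag{1}$$

### 3.3 Backward Training (BT)

Algorithm 1 of [1] starts with one FT pass and then alternates backward and forward passes. The last module $\mathcal M_L$ always minimizes its reconstruction loss. A module with input $X_t$ may learn a square matrix $U_t$ together with $W_t$. It then outputs $PX_tU_tW_t$ and passes back the *expected features* $Z_t=X_tU_t$. After the first pass, each $\mathcal M_t$ with $t<L$ chooses its output $H$ to minimize
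$$\|P-HH^\top\|^{a}+\eta\,\|H-Z_{t+1}\|^{a'}.\tag{2}$$
We allow any $\eta>0$ and any $a,a'\in\{1,2\}$. The losses depend only on the product $U_tW_t$, so we also allow every invertible choice of $U_t$.

## 4 Theoretical Analysis

We first answer **Q1**.

**Assumption 4.1.** *The number $+b$ is not an eigenvalue of $P$. The nonzero eigenvalues, counted with multiplicity, contain $d$ disjoint pairs, each consisting of two unequal numbers.*

The second condition holds if $\operatorname{rank}P\ge2d$ and no nonzero eigenvalue has multiplicity above $\operatorname{rank}P-d$. It cannot simply be dropped. For $P=\operatorname{diag}(b/2,\dots,b/2,-b)$, every $d$-dimensional input space contains $d-1$ independent eigenvectors for $b/2$, and these are kept forever at width $d$.

**Theorem 4.1 (Surviving dimensions).** *Let Assumption 4.1 hold, and put $\kappa=\min(d,k_1,k_2,\dots)$ and $q=\min(\kappa,p)$. For almost every $X$, no tie occurs, and there is an integer $r$ with*
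$$\min(\kappa,\nu(S_0))\le r\le q$$
*such that $\operatorname{rank}H_t=r$ for all large $t$. For a suitable choice of the eigenvectors,*
$$H_tH_t^\top\longrightarrow\sum_{i\le r}\lambda_iu_iu_i^\top .$$
*If moreover $q\ge1$ and $\ell(X)$ exceeds the minimum of $\ell$ over $\mathbb R^{n\times d}$ by less than $\lambda_q^2-b^2$, then $r=q$.*

For comparison, take $d=k_t=k$. The end-to-end optimum $\min\ell(P^LXW_1\cdots W_L)$ uses the subspace $\Gamma_k(P^LS_0)$. Given a gap in modulus after position $k$, the space $P^LS_0$ generically tends to the span of the $k$ eigenvectors of largest modulus [11]. So if the spectrum is listed by decreasing modulus, *end-to-end training skips the negative eigenvalues among the first $k$, whereas the stack stops at the first negative one*.

Theorem 4.1 also locates the regime covered by [1]. Let $d=k$ and $\varepsilon=\|P-XX^\top\|$. The explicit smallness condition in the proof of Theorem 4.1 of [1] implies $\sigma_k(X)^2\ge2\varepsilon$. Since $b\le\varepsilon$, every Ritz value of $S_0$ is then at least $\sigma_k(X)^2-\varepsilon\ge b$. That result thus concerns inputs with no Ritz value below the threshold. The next theorem describes what happens below it.

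**Theorem 4.2 (Lifetimes).** *Let $d=k_t=k>p$ and suppose $b>\lambda_{p+1}>\dots>\lambda_k>0$. Let*
$$X=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_k}u_k]+\epsilon E,$$
*where the columns of the fixed matrix $E$ satisfy $\Pi_-E_i\ne0$ for $p<i\le k$. Put $\tau_i=\inf\{t:\operatorname{rank}H_t<i\}$. For small $\epsilon>0$ we have $\tau_i=\infty$ for $i\le p$, and*
$$\tau_i=\frac{\log(1/\epsilon)}{\log(b/\lambda_i)}+O(1)\qquad(p<i\le k),$$
*with a constant depending only on $P$ and $E$. Furthermore, fix $s>0$ such that $be^{-1/s}$ is not an eigenvalue. At depth $t=\lfloor s\log(1/\epsilon)\rfloor$,*
$$H_tH_t^\top\longrightarrow\sum_{i\le k,\ \lambda_i>be^{-1/s}}\lambda_iu_iu_i^\top\qquad(\epsilon\to0).$$

In this regime, a stack of depth $t$ acts as a hard spectral threshold at about $b\,\epsilon^{1/t}$. The optimal embedding is an unstable fixed point, and a more accurate input delays the collapse only logarithmically.

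We now turn to **Q2**.

**Theorem 4.3 (Backward training).** *Suppose that (1) has no tie for $t\le L$. Run the algorithm of Section 3.3 with exact minimization and invertible $U_t$. In every epoch, the output of $\mathcal M_t$ has the column space $S_t$ given by (1). In particular, $H_LH_L^\top$ never changes after the first forward pass.*

No spectral assumption is needed here, and the widths are arbitrary. The mechanism is that $Z_{t+1}=H_tU_{t+1}$ only recombines columns that $\mathcal M_t$ has already produced.

A finite training run leaves small remnants of the discarded directions, which the next module might amplify. When all modules have the same long training time, it cannot amplify them fast enough.

**Theorem 4.4 (Finite training time).** *Let Assumption 4.1 hold and fix $L$. Put $\hat H_0=X$. Let $\hat H_t$ be the output after running gradient flow on $W\mapsto\ell(P\hat H_{t-1}W)$ for time $T$ from $W_t^0$. For almost every $(X,W_1^0,\dots,W_L^0)$ there are $C,c>0$, independent of $T$, such that*
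$$\|\hat H_t\hat H_t^\top-H_tH_t^\top\|\le Ce^{-cT}\qquad(t\le L).$$

## 5 Examples

Throughout this section, $P=P_{\rm GCN}$.

### 5.1 Bipartite Graphs

Consider a connected $\Delta$-regular bipartite graph whose second adjacency eigenvalue is below $\Delta-2$. Then $b=(\Delta-1)/(\Delta+1)$ and $p=1$. Under Assumption 4.1 and for almost every input, $H_tH_t^\top$ tends to $0$ or to $\mathbf 1\mathbf 1^\top/n$. All nodes become indistinguishable, although every module is trained optimally.

### 5.2 A Disconnected Component

Let $d=k_t=k\ge3$, and let $G$ be connected with $p\ge k$. By Lemma 7.2, an input close to the optimal embedding keeps rank $k$ forever.

Now add a disjoint copy of $K_{m,m}$. It contributes the eigenvalues $1$ and $-(m-1)/(m+1)$, and $1/(m+1)$ with multiplicity $2m-2$. For large $m$, Assumption 4.1 holds and $p=2$. For almost every input, the limiting Gram matrix is then supported on the eigenspace of $1$, so on $G$ it records only the degrees. The new component causes this through the shared weights alone.

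### 5.3 Linear Accumulation of Error

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. For $k\ge12$, take disjoint cliques of sizes $k+1,\dots,2k$, and join all their nodes to every node of a further clique of size $6k$. Let $X$ consist of the suitably scaled indicators of the first $k$ cliques, and let all widths be $k$. Then $\ell(X)\le2$, and the end-to-end optimum is at most $2$ at every depth. In contrast, the SGNN satisfies*
$$cL\le\ell(H_L)\le L+2\qquad\text{for }C\log k\le L\le k,$$
*with or without the backward training of Theorem 4.3.*

## 6 Conclusion and Future Works

For well-trained inputs, a deep linear SGNN keeps exactly the eigenvalues above $|\lambda_n|$, as far as its width allows. Near the optimal embedding, the other dimensions vanish on an explicit schedule. Exact backward training does not alter this outcome.

The analysis also suggests a remedy when $\|P\|_2\le1$: propagate with $(I+P)/2$ while still reconstructing $P$. We have $\big((1+\lambda)^2-(1+\rho)^2\big)(\lambda-\rho)\ge0$ for all $\lambda\ge-1$ and $\rho\ge0$. The argument of Lemma 7.2 therefore applies at every level $\rho\ge0$, so at constant width no positive Ritz value decreases.

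Our results concern linear modules and the Frobenius loss, and Theorem 4.3 assumes exact minimization. They do not contradict the gains from BT reported in [1] for nonlinear, stochastically trained modules. Whether those modules have a similar threshold remains open.

## 7 Proofs

### 7.1 Lemmas for Proofs

The first lemma is the classical semidefinite form of the Eckart–Young theorem. We include the proof because its description of the critical points is needed later. Write $Y^k$ for the space of $n\times k$ matrices with columns in $Y$.

**Lemma 7.1.** *The minimum of $\ell$ on $Y^k$ is $\|P\|^2-\sum_{i\le k}\max(\theta_i(Y),0)^2$, where missing Ritz values count as zero. Without a tie, the minimizers are the $H$ with $HH^\top=\Pi_VP\Pi_V$, where $V=\Gamma_k(Y)$.*

*Proof.* In an orthonormal basis of $Y$,
$$\ell(H)=\|P\|^2-\|P_Y\|^2+\|P_Y-HH^\top\|^2 .$$
This function is coercive, so it attains its minimum at a critical point. At a critical point, $(P_Y-HH^\top)H=0$, so $P_Y$ agrees with $HH^\top$ on $\operatorname{col}H$. Hence
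$$HH^\top=\sum_{i\in I}\theta_iy_iy_i^\top\tag{3}$$
for orthonormal Ritz vectors $y_i$, with $\theta_i>0$ for $i\in I$ and $|I|\le k$. The loss there is $\|P\|^2-\sum_{i\in I}\theta_i^2$. Optimizing over $I$ proves the lemma. ∎

**Lemma 7.2.** $\nu(S_t)\ge\min(k_t,\nu(S_{t-1}))$.

*Proof.* Every eigenvalue satisfies $(\lambda^2-b^2)(\lambda-b)=(\lambda-b)^2(\lambda+b)\ge0$. Therefore
$$(Px)^\top(P-bI)(Px)\ge b^2\,x^\top(P-bI)x .$$
Now $\nu(Y)$ is the largest dimension of a subspace of $Y$ on which $P-bI$ is positive definite. Thus $\nu(PS_{t-1})\ge\nu(S_{t-1})$. The map $\Gamma_{k_t}$ retains the largest positive Ritz values, up to $k_t$ of them. ∎

Let $\mathcal R=\operatorname{col}P$. Let $\mathcal G$ be the disjoint union of the Grassmannians of subspaces of $\mathcal R$ of dimensions $0,\dots,d$, each with its invariant probability measure. Call $Y\in\mathcal G$ *regular* if $\dim(Y+PY)=2\dim Y$ and its Ritz values are distinct and nonzero.

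The deleted direction depends on both $Y$ and $P$, so deletion might conceivably produce a special subspace that escapes the negative eigenvector. The next lemma excludes this for almost every $Y$.

**Lemma 7.3.** *Under Assumption 4.1, the regular subspaces form an open set of full measure in $\mathcal G$. On this set, preimages of null sets under $\Gamma_k$ are null.*

*Proof.* For a basis matrix $B$ of $Y$, regularity means that three polynomials in $B$ are nonzero: the Gram determinant of $[B,PB]$, the determinant of $B^\top PB$, and the discriminant of $z\mapsto\det(B^\top PB-zB^\top B)$. It therefore suffices to find one regular subspace of each dimension $r\le d$.

Take $r$ of the eigenvalue pairs, with orthonormal eigenvectors $v_i,v_i'$. Consider the span of the vectors $\cos\phi_i\,v_i+\sin\phi_i\,v_i'$ with $0<\phi_i<\pi/2$. It satisfies the dimension condition. Its Ritz values vary independently over open intervals, so they can be made distinct and nonzero.

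On the regular set, $\Gamma_k$ is smooth and its value has locally constant dimension. Fix a regular $Y$, put $V=\Gamma_k(Y)$, and let $N$ be the span of the discarded Ritz vectors. Then $N\perp V+PV$ and $\dim(V+PV)=2\dim V$. Consequently $V'+PV'$ depends smoothly on $V'$ near $V$, and so does
$$\Sigma(V')=V'\oplus\Pi_{(V'+PV')^\perp}N .$$
The compression of $P$ to $\Sigma(V')$ is block diagonal, and the spectra of its blocks are close to those of $P_V$ and $P_N$. Hence $\Gamma_k(\Sigma(V'))=V'$, while $\Sigma(V)=Y$. The differential of $\Gamma_k$ at $Y$ is therefore surjective. A submersion is locally a coordinate projection, so it pulls null sets back to null sets. ∎

### 7.2 Proof of Theorem 4.1

Order an orthonormal eigenbasis $v_1,v_2,\dots$ of $\mathcal R$ so that $v_i=u_i$ for $i\le p$ and $v_{p+1}=u_n$. Call an $r$-dimensional subspace *transversal* if its orthogonal projection onto $\operatorname{span}(v_1,\dots,v_r)$ is bijective. Almost every subspace is transversal.

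Put $Y_t=PS_{t-1}$, so that $Y_{t+1}=P\,\Gamma_{k_t}(Y_t)$. The map $X\mapsto Y_1$ is a submersion on the full-measure set where $PX$ has rank $d$. Also, $P$ acts on $\mathcal G$ as a diffeomorphism. By Lemma 7.3 and induction, each map $X\mapsto Y_t$ is defined almost everywhere and pulls null sets back to null sets. So for almost every $X$, every $Y_t$ is regular and transversal. Fix such an $X$.

The dimension of $S_t$ is nonincreasing, so it is eventually a constant $r$. There is then a $t_0$ with $S_{t_0+j}=P^jY_{t_0}$ for all $j\ge0$, and all these subspaces are positive. By transversality, $Y_{t_0}$ has a basis $x_i=v_i+z_i$ with $z_i\perp v_1,\dots,v_r$.

Suppose $r>p$. Then $x_{p+1}$ involves only eigenvalues in $[-b,b)$, so
$$(-b)^{-j}P^jx_{p+1}\longrightarrow\Pi_-x_{p+1}\ne0 .$$
For large $j$, the vector $P^jx_{p+1}$ has a negative Rayleigh quotient. This contradicts positivity, so $r\le p$. The bound $r\le\kappa$ is clear, and Lemma 7.2 gives the lower bound on $r$.

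For $i\le r$, the vector $z_i$ involves only eigenvalues in $[-b,\lambda_i]$, and $\lambda_i>b$. Thus $\lambda_i^{-j}P^jx_i$ converges to an eigenvector for $\lambda_i$ whose projection onto $\operatorname{span}(v_1,\dots,v_r)$ is $v_i$. These limits are independent. Hence $S_t$ converges to an invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_r$, and (1) gives the limit of $H_tH_t^\top$.

Finally, $\theta_i(S_0)\le\lambda_i$ by interlacing. Applying Lemma 7.1 to $S_0$ and to $\mathbb R^n$ gives
$$\ell(X)-\min_{\mathbb R^{n\times d}}\ell\ \ge\ \lambda_q^2-\max(\theta_q(S_0),0)^2 .$$
The last hypothesis therefore forces $\theta_q(S_0)>b$. Then $\nu(S_0)\ge q$, and so $r=q$. ∎

### 7.3 Proof of Theorem 4.2

No tie can occur, since $\dim S_t\le k$. All constants below are independent of $\epsilon$, and $o(\cdot)$ refers to $\epsilon\to0$. Put $w_i(t)=\epsilon(b/\lambda_i)^t$. For $p<i\le k$, let $T_i=\log(1/\epsilon)/\log(b/\lambda_i)$, so that $w_i(T_i)=1$. Set $T_{k+1}=\tau_{k+1}=0$. Note that $T_r-T_{r+1}\to\infty$ for $p<r\le k$.

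We prove the following claim for $r=k,k-1,\dots,p$.

*Claim.* We have $\tau_{r+1}=T_{r+1}+O(1)$. At $t=\tau_{r+1}$, the space $S_t$ has a basis $x_i=u_i+z_i$, $i\le r$, with $z_i\perp u_1,\dots,u_r$ and
$$\|z_i\|\le Cw_i(t)\quad(i\le r),\qquad\|\Pi_-z_i\|\ge c\,w_i(t)\quad(p<i\le r).\tag{4}$$

For $r=k$, the vector $z_i$ equals $\epsilon\lambda_i^{-1/2}$ times the component of $E_i$ orthogonal to $u_1,\dots,u_k$, up to $O(\epsilon^2)$. This gives (4).

*Step 1: propagation.* Assume the claim for $r$, and put $Y_t=P^{t-\tau_{r+1}}S_{\tau_{r+1}}$. As long as these subspaces are positive, they equal $S_t$. Each multiplication by $P$ replaces $z_i$ by $Pz_i/\lambda_i$. The $z_i$ involve only eigenvalues in $[-b,b)$. Hence (4) holds for every $Y_t$ with the same constants, and for some fixed $\rho<1$,
$$\|z_i-\Pi_-z_i\|\le C\rho^{\,t-\tau_{r+1}}w_i(t).\tag{5}$$
If $r=p$, then $\|z_i\|\le C\epsilon$ at all later times. Every $Y_t$ is then positive, so $\tau_i=\infty$ for $i\le p$. From now on let $r>p$.

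*Step 2: time of the next deletion.* Take a large constant $M$. For $t\le T_r-M$, we have $w_i(t)\le(\lambda_r/b)^M$ for all $i\le r$. So $Y_t$ is close to $\operatorname{span}(u_1,\dots,u_r)$ and is positive. At $t=\lceil T_r+M\rceil$, (4) and (5) give
$$x_r^\top Px_r=\lambda_r-b\|\Pi_-z_r\|^2+o(1)<0 .$$
Thus $\tau_r=T_r+O(1)$.

*Step 3: effect of the deletion.* Let $t=\tau_r$, $\gamma=\Pi_-z_r$ and $\sigma=\|\gamma\|^2=O(1)$. Then $z_r=\gamma+o(1)$ by (5). For $i<r$ we have $\lambda_i>\lambda_r$, so $z_i=o(1)$. Up to $o(1)$, the matrices $(x_i^\top x_j)$ and $(x_i^\top Px_j)$ are
$$\operatorname{diag}(1,\dots,1,1+\sigma)\quad\text{and}\quad\operatorname{diag}(\lambda_1,\dots,\lambda_{r-1},\lambda_r-b\sigma).$$
Since $Y_t$ is not positive, it has exactly one nonpositive Ritz value,
$$\theta=\frac{\lambda_r-b\sigma}{1+\sigma}+o(1).$$
This value is separated from the others. Its Ritz vector can therefore be written as $y=x_r+\sum_{i<r}c_ix_i$ with $c_i=o(1)$.

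Put $\zeta=z_r+\sum_{i<r}c_iz_i=\gamma+o(1)$. For $i<r$, the Ritz equation $x_i^\top(P-\theta I)y=0$ reads
$$c_i(\lambda_i-\theta)+z_i^\top(P-\theta I)\zeta=0 .$$
The retained space $S_t=Y_t\cap y^\perp$ has the basis $x_i-\alpha_ix_r$, $i<r$, where
$$\alpha_i=\frac{x_i^\top y}{x_r^\top y}=\frac{z_i^\top(\lambda_iI-P)\zeta}{(\lambda_i-\theta)(1+z_r^\top\zeta)}=\beta_i\,\gamma^\top\Pi_-z_i+o(w_i(t)),$$
$$\beta_i=\frac{\lambda_i+b}{\lambda_i-\lambda_r+(\lambda_i+b)\sigma}.$$
The new remainders $z_i'=z_i-\alpha_i(u_r+z_r)$ are orthogonal to $u_1,\dots,u_{r-1}$ and have norm $O(w_i(t))$. They satisfy
$$\Pi_-z_i'=(I-\beta_i\gamma\gamma^\top)\Pi_-z_i+o(w_i(t)).$$
The least eigenvalue of $I-\beta_i\gamma\gamma^\top$ is
$$1-\beta_i\sigma=\frac{\lambda_i-\lambda_r}{\lambda_i-\lambda_r+(\lambda_i+b)\sigma},$$
which is bounded below by a positive constant. This proves (4) for $r-1$ with new constants, and completes the induction.

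For the last assertion, let $r=\#\{i\le k:\lambda_i>be^{-1/s}\}$. For small $\epsilon$, the space $S_t$ at $t=\lfloor s\log(1/\epsilon)\rfloor$ has dimension $r$. Moreover $w_i(t)\to0$ for $i\le r$. Hence $S_t\to\operatorname{span}(u_1,\dots,u_r)$, and (1) applies. ∎

### 7.4 Proof of Theorem 4.3

Let $V=\Gamma_k(Y)$ without a tie, and let $Z\in\mathbb R^{n\times k}$ have column space $V$. We show that every minimizer $H\in Y^k$ of (2), with target $Z$, has column space $V$.

*Containment.* Write $H=H_V+H_N$ with $H_V=\Pi_VH$, and suppose $H_N\ne0$. Since $V$ is invariant under $P_Y$,
$$\ell(H)=\|P\|^2-2\operatorname{tr}(H_V^\top PH_V)-2\operatorname{tr}(H_N^\top PH_N)+\|H_V^\top H_V+H_N^\top H_N\|^2 .$$
If all discarded Ritz values are nonpositive, then $\ell(H_V)\le\ell(H)$ and $\|H_V-Z\|<\|H-Z\|$. This contradicts minimality.

Otherwise $\dim V=k$ and $\theta_k>\theta_{k+1}$. Regard $H_V$ and $Z$ as $k\times k$ matrices in an orthonormal basis of $V$. Take a polar decomposition $H_V=R(H_V^\top H_V)^{1/2}$ with $R$ orthogonal, and set
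$$K=RH^\top HR^\top=H_VH_V^\top+RH_N^\top H_NR^\top .$$
Let $H'=K^{1/2}O\in V^k$, where the orthogonal matrix $O$ maximizes $\langle K^{1/2}O,Z\rangle$. Since $K\succeq H_VH_V^\top$,
$$\langle H',Z\rangle=\operatorname{tr}\big[(Z^\top KZ)^{1/2}\big]\ge\operatorname{tr}\big[(Z^\top H_VH_V^\top Z)^{1/2}\big]\ge\langle H_V,Z\rangle=\langle H,Z\rangle .$$
The matrices $H'$ and $H$ have the same singular values, so $\|H'-Z\|\le\|H-Z\|$. In addition,
$$\operatorname{tr}(P_VK)\ge\operatorname{tr}(H_V^\top P_VH_V)+\theta_k\|H_N\|^2>\operatorname{tr}(H^\top PH).$$
Thus $\ell(H')<\ell(H)$, which again contradicts minimality. Hence $\operatorname{col}H\subseteq V$.

*Rank.* Suppose that a unit vector $w$ has $Hw=0$ and $Zw\ne0$. Replace $H$ by $H+\delta Zww^\top$ with small $\delta>0$. Then $HH^\top$ changes by $O(\delta^2)$, while $\|H-Z\|^2$ decreases by $(2\delta-\delta^2)\|Zw\|^2$. So (2) decreases, a contradiction. Therefore $\ker H\subseteq\ker Z$, which gives $\operatorname{rank}H\ge\dim V$.

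Now induct over the training steps. The first pass produces the spaces (1). At any later step of $\mathcal M_t$ with $t<L$, the feasible outputs form $(PS_{t-1})^{k_t}$. The target $Z_{t+1}=X_{t+1}U_{t+1}$ has column space $S_t$, so the new output does too. Finally, $\mathcal M_L$ always minimizes $\ell$ over $(PS_{L-1})^{k_L}$, and Lemma 7.1 fixes its Gram matrix. ∎

### 7.5 Proof of Theorem 4.4

We use three standard facts.

- A bounded trajectory of an analytic gradient flow converges to a critical point [16].
- For a $C^1$ self-map of Euclidean space with everywhere invertible differential, almost no orbit converges to a fixed point at which the differential has an eigenvalue of modulus above $1$ [17].
- Suppose that the minimizers of a smooth function form a manifold, and the Hessian is positive definite normal to it. Then the Polyak–Łojasiewicz inequality holds nearby [18], so a gradient trajectory converging to a minimizer does so exponentially.

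Fix $X$ as in Section 7.2, so that each $Y_t$ has distinct nonzero Ritz values.

*Step 1: infinite time.* Let $B=PH_{t-1}$, $Y=\operatorname{col}B$ and $k=k_t$. The output $H=BW$ obeys $\dot H=-BB^\top\nabla\ell(H)$. This is the gradient flow of $\ell$ on $Y^k$ for the inner product defined by $(BB^\top|_Y)^{-1}$. It is bounded because $\ell$ is coercive.

At a critical point (3), write a perturbation as $\Delta_0+\sum_{j\notin I}y_j\delta_j^\top$ with $\operatorname{col}\Delta_0\subseteq\operatorname{col}H$. The second-order term of $\ell$ is
$$\|\Delta_0H^\top+H\Delta_0^\top\|^2+2\sum_{j\notin I}\big(\|H\delta_j\|^2-\theta_j\|\delta_j\|^2\big).$$
If $H$ is not a minimizer, some omitted $\theta_j$ exceeds the least eigenvalue of $H^\top H$, so this form has a negative direction. If $H$ is a minimizer, every omitted $\theta_j$ is strictly below that eigenvalue. The kernel is then given by $\delta_j=0$ and $\Delta_0H^\top+H\Delta_0^\top=0$, which is the tangent space of the manifold of minimizers.

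Apply the three facts, the second one to the time-one map of the flow. Since $W\mapsto BW$ is onto $Y^k$, for almost every $W_t^0$ the flow converges exponentially to a minimizer. We take this minimizer as $H_t$. By Fubini's theorem, this holds for all $t\le L$ for almost every initialization.

*Step 2: finite time.* Call a quantity *negligible* if it is $O(e^{-cT})$ for some $c>0$. Suppose inductively that $\hat H_{t-1}-H_{t-1}$ is negligible, and put $\hat B=P\hat H_{t-1}$.

During training, the output $\hat H(s)$ has velocity $-\hat B\hat B^\top\nabla\ell(\hat H(s))$. Its loss decreases, so it stays in a bounded set independent of $T$. Since $\hat B-B$ is negligible, so is $(I-\Pi_Y)\hat H(s)$, uniformly on $[0,T]$. Therefore $J=\Pi_Y\hat H$ solves
$$\dot J=-g(J)+\xi(s),$$
where $g$ is the gradient of Step 1, and both $\sup\|\xi\|$ and $J(0)-BW_t^0$ are negligible.

For a small fixed $\beta>0$, Grönwall's inequality shows that $J(\beta T)$ differs negligibly from the unperturbed trajectory. By Step 1, it also differs negligibly from $H_t$. In the norm $|\cdot|$ of Step 1,
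$$\frac{d}{ds}\ell(J)\le-\tfrac12|g(J)|^2+\tfrac12|\xi|^2 .$$
Since $\ell(J)\ge\ell(H_t)$, the integral $\int_{\beta T}^T|g(J)|^2\,ds$ is negligible. By Cauchy–Schwarz, so is $J(T)-J(\beta T)$. Hence $\hat H_t-H_t$ is negligible, which completes the induction. ∎

### 7.6 Proof of Theorem 5.1

Here $c,C>0$ denote absolute constants that may change between lines.

*Step 1: the spectrum.* Let $e_0$ be the unit-norm indicator of the clique of size $6k$, and let $e_1,\dots,e_k$ be those of the other cliques. Put
$$h=\frac{6k}{n}=\frac{12}{3k+13}<\frac14,\qquad\alpha_i=\frac{k+i}{7k+i}\in\Big(\frac17,\frac14\Big].$$
Note that $\alpha_{i+1}-\alpha_i\ge3/(32k)$. The matrix $P$ vanishes on the orthogonal complement of $\mathcal R=\operatorname{span}(e_0,\dots,e_k)$, and
$$Pe_0=he_0+\sum_{i=1}^k\sqrt{h\alpha_i}\,e_i,\qquad Pe_i=\alpha_ie_i+\sqrt{h\alpha_i}\,e_0 .$$
We work inside $\mathcal R$ from now on. There $P$ is an arrowhead matrix with largest eigenvalue $1$, and its eigenvalues strictly interlace the $\alpha_i$:
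$$-b<\alpha_1<\mu_1<\alpha_2<\dots<\mu_{k-1}<\alpha_k<1 .$$
Comparing traces gives $b>1-h-\alpha_k>1/2$. Also $b\le1$, since $\|P\|_2=1$.

An eigenvector for $\mu=\mu_j$ is $e_0+\sum_i\sqrt{h\alpha_i}\,(\mu-\alpha_i)^{-1}e_i$, and
$$\sum_i\frac{\alpha_i}{\mu-\alpha_i}=\frac{\mu-h}{h}=O(k).$$
Every term except the one with $\alpha_i$ nearest to $\mu$ is $O(k)$, so that term is $O(k^2)$. Hence the unit eigenvector for $\mu_j$ has an $e_0$-coordinate of modulus at least $ck^{-2}$.

*Step 2: upper bounds.* Take $X=[\sqrt{\alpha_1}e_1,\dots,\sqrt{\alpha_k}e_k]$. Then $S_0=e_0^\perp$ is positive and $XX^\top=\Pi_{S_0}P\Pi_{S_0}$. By interlacing and Lemma 7.1, a subspace of codimension $j\ge1$ in $\mathcal R$ has optimal loss at most $j+b^2\le j+1$. Applying this to $P^LS_0$ proves both bounds by $2$.

Every subspace of $\mathcal R$ has at most one nonpositive Ritz value. So $m_t=k-\dim S_t$ increases by at most one per module, and $\ell(H_t)\le m_t+2\le t+2$.

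*Step 3: the deleted directions.* Let $-\vartheta_1,-\vartheta_2,\dots$ be the deleted Ritz values, in order. The function $(z-\frac17)(z+b)/z$ is nonnegative on the spectrum, so
$$P+\big(b-\tfrac17\big)I\succeq\tfrac b7P^{-1}.$$
A deleted vector has the form $y=Px$ with $x\in S_{t-1}$. Then $y^\top P^{-1}y=x^\top Px>0$, and hence $0\le\vartheta_j\le b-\frac17$.

Put $g_t(z)=z^t\prod_{j\le m_t}(z+\vartheta_j)$, which has no zero on the spectrum. We claim that $S_t^\perp$ lies in a rational Krylov space in the sense of Ruhe [19]:
$$S_t^\perp\subseteq\{f(P)\,g_t(P)^{-1}e_0:\ f\text{ a polynomial},\ \deg f\le m_t\}.\tag{6}$$
This holds for $t=0$. Propagation replaces $S_{t-1}^\perp$ by $(PS_{t-1})^\perp=P^{-1}S_{t-1}^\perp$. A deletion adds to this complement a vector $y$ with $(P+\vartheta_jI)y\in(PS_{t-1})^\perp$. Both operations preserve (6).

*Step 4: lower bound.* Suppose $m=m_t\le k/8$. By interlacing and the spacing of the $\alpha_i$, we can choose $\hat\mu_0<\dots<\hat\mu_m$ among the $\mu_j$ with consecutive gaps at least $c/m$. Their Lagrange basis polynomials $\varphi_i$ satisfy
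$$\sum_i|\varphi_i(-b)|\le\sum_i\frac{(2m/c)^m}{i!\,(m-i)!}\le C^m .$$
For $m=0$ there is one node and $\varphi_0=1$.

Let $\hat v_i$ and $v_-$ be unit eigenvectors for $\hat\mu_i$ and $-b$. Define
$$x=v_--\sum_{i=0}^m\xi_i\hat v_i,\qquad\xi_i=\frac{e_0^\top v_-}{e_0^\top\hat v_i}\cdot\frac{g_t(\hat\mu_i)}{g_t(-b)}\cdot\varphi_i(-b).$$
By Lagrange interpolation, $x$ is orthogonal to the right side of (6), so $x\in S_t$. Positivity of $S_t$ gives $b<\sum_i\hat\mu_i\xi_i^2$, and hence $\sum_i|\xi_i|>1$.

On the other hand, $\hat\mu_i/b\le1/2$ and $(\hat\mu_i+\vartheta_j)/(b-\vartheta_j)\le14$. Together with Step 1, this gives
$$1<\sum_i|\xi_i|\le k^2\,2^{-t}\,C^{m+1}.$$
Thus $m_t\ge\min(k/8,\ ct-C\log k)$ in all cases, and so $m_L\ge cL$ for $C\log k\le L\le k$. Since $P$ has $k$ eigenvalues above $1/7$ and $H_L$ has rank $k-m_L$, we obtain $\ell(H_L)\ge m_L/49$. No tie occurs at width $k$, so Theorem 4.3 extends the result to BT. ∎
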